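# Robust Training with One Adversary per Example: Optimal Sample Complexity of Compositional Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust training for time-series data leads to a min-max problem in which each of $n$ examples has its own perturbation, and the penalty on that perturbation is a nonlinear function of a large average. Under Polyak–Łojasiewicz (PL) conditions, Belkhouja, Yan, and Doppa (2022) gave an $\tilde O(\epsilon^{-2})$ bound for reaching primal gap $\epsilon$. We determine the optimal sample complexity for small $\epsilon$, up to absolute constants, when the primal function and the inner problems are PL. With primal and dual condition numbers $\kappa_w=L/\mu_w$ and $\kappa_a=L/\mu_a$, it is

$$
\Theta\!\left(\frac{\kappa_a^2\min\{n,\kappa_a\}\,\sigma^2}{\mu_w\epsilon}\left[\kappa_w+\log^2\!\Big(e+\frac{\min\{n,\sigma^2/(L\epsilon)\}}{\kappa_a}\Big)\right]\right).
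$$

The cost therefore grows linearly with the data set only until $n\approx\kappa_a$. Our algorithm maintains multilevel gradient estimates along a binary tree of proximal iterates. The lower bound holds for all randomized first-order algorithms. The squared logarithm remains necessary under the two-sided PL condition of the original paper.

## Introduction

A robust classifier is trained against a worst-case perturbation of every training example. For time series, the RO-TS framework of Belkhouja, Yan, and Doppa (2022) measures perturbations by the logarithm of the global alignment kernel, which is a sum over very many alignments. Their SCAGDA algorithm samples both examples and alignments. Their main theorem bounds its iteration complexity by $\tilde O(L^4\mu^{-6}\epsilon^{-2})$ under a two-sided $\mu$-PL condition.

This bound is quadratic in $1/\epsilon$. It also depends implicitly on $n$: if each example has dual PL constant $\mu_a$, the constant for the concatenated perturbation is $\mu_a/n$. Results for related min-max and multi-block problems achieve order $1/\epsilon$, but they pay a factor $n$ for tracking every inner problem. This leads to the question studied here: *how many samples are needed to train the model, if the perturbations themselves need not all be found?*

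We answer it with matching upper and lower bounds. Most inner problems can be solved coarsely, and only a few need high accuracy. The logarithmic overhead of combining these accuracies is paid once per halving of the primal gap, and it cannot be avoided.

**Contributions.**

- We give an algorithm whose complexity, for fixed regularity constants, is $O(\epsilon^{-1}\log^2(e+\min\{n,1/\epsilon\}))$. It does not require the sampled inner functions to be smooth.
- We prove a lower bound that matches its leading term simultaneously in $n$, $\epsilon$, the noise level, and both condition numbers, including the logarithm.
- We show that the dependence on $n$ and $\epsilon$ remains optimal on the smaller two-sided PL class. The exact dependence on $\kappa_w$ on that subclass is left open.

## Problem Setup and Formulation

We consider the family of problems introduced by Belkhouja et al.:

$$
\min_w\max_{a_1,\dots,a_n}\ \phi(w,a):=\frac1n\sum_{i=1}^n\phi_i(w,a_i),\qquad
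\phi_i(w,a_i)=f_i(w,a_i)-g(h_i(a_i)),\qquad h_i=\frac1m\sum_{j=1}^m h_{i,j}.
$$

All functions are differentiable on Euclidean spaces. In RO-TS, $f_i$ is the loss on example $i$, and $j$ indexes alignments. Write

$$P_i(w)=\max_{a_i}\phi_i(w,a_i),\qquad P=\frac1n\sum_iP_i,\qquad P^*=\min P.$$

**Oracle and goal.** A *call* $(i,j,w,a_i)$ returns the values and first derivatives of $f_i$ and $h_{i,j}$ at that point. The function $g$ and the problem constants are known. The goal is a point $\hat w$ with $\mathbb E[P(\hat w)-P^*]\le\epsilon$, and the cost is the expected number of calls. Complexity is measured in the worst case over $m$ and the dimensions.

**Notation.** The constants $L,\mu_w,\mu_a,\sigma,\Delta$ are specified in Assumption 1 below. We set $\kappa_w=L/\mu_w$, $\kappa_a=L/\mu_a$, and $\bar L=\kappa_aL$. The symbols $\operatorname{Var}_i$ and $\operatorname{Var}_j$ denote mean squared deviation under a uniform index, with the Frobenius norm for matrices. The letters $c,C$ denote positive absolute constants that may change between occurrences.

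## Algorithmic Framework

**Key challenge.** An inexact perturbation gives a biased gradient of $P_i$. Making the bias small takes order $1/\epsilon$ calls per example, and averaging out the choice of example takes order $\min\{n,1/\epsilon\}$ examples. We must avoid multiplying these two costs.

### Gradients at Several Accuracies

**Inner ascent.** The routine $\mathrm{Ascent}(d,\ell,D,x)$ maximizes an $\ell$-smooth function $d$ to accuracy $x$, given a bound $D$ on the initial gap. Put $\kappa=\ell/\mu_a$. Starting from the origin, the routine takes $N=\lceil\kappa\log(e+2D/x)\rceil$ gradient steps of size $1/\ell$. A step that is followed by $r$ further steps draws

$$B_r=\big\lceil 24\sigma^2e^{-r/(2\kappa)}/(\mu_ax)\big\rceil$$

independent uniform indices $j$ for each block involved. It substitutes the batch means for $h_i$ and $\nabla h_i$ in $\nabla_af_i-\nabla h_i^\top\nabla g(h_i)$.

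**Levels.** Let $\eta$ be a working accuracy and let $D(w)=2\Delta+3\bar L\|w\|^2$. The gradient of level $l\ge0$ is

$$G_l(w;i)=\nabla_wf_i(w,\hat a),\qquad \hat a=\mathrm{Ascent}\big(\phi_i(w,\cdot),L,D(w),4^l\eta\big).$$

Every evaluation uses fresh samples. Let $\bar G_l(w)$ be its mean over these samples and a uniform $i$. Write $\mathrm{Avg}_q$ for an average over $q$ independent uniform indices $i$. Then

$$\mathrm{Cor}(z;k,q)=\sum_{l=0}^{k-1}\mathrm{Avg}_{q4^l}\big[G_l(z;i)-G_{l+1}(z;i)\big]$$

is an unbiased estimate of $\bar G_0(z)-\bar G_k(z)$.

### The Optimization Algorithm

An epoch consists of $T=\lceil126\kappa_w\rceil$ proximal steps, producing $z_1,\dots,z_T$ from $z_0$. A step from $z$ approximately minimizes $P+L\|\cdot-z\|^2$.

**Anchors.** When $n\ge\kappa_a$, we maintain an estimate $\hat G_t$ of $\bar G_0(z_t)$. Let $b=\lceil C_1\kappa_a\rceil$ for a large absolute constant $C_1$. Let $J$ be the least nonnegative integer with

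$$4^J\ge\min\{n/\kappa_a,\ \sigma^2/(\bar L\eta)+T^2\}.$$

The first anchor is

$$\hat G_0=\mathrm{Cor}(z_0;J,b(J+1))+\mathrm{Avg}_{b4^J}[G_J(z_0;i)].\tag{1}$$

If $n\le b4^J$, the last average instead uses every index exactly $\lceil b4^J/n\rceil$ times.

For $t\ge1$, let $2^k$ be the largest power of two dividing $t$. Put $t^-=t-2^k$ and $b_k=b(k+1)^3$, and set

$$\hat G_t=\hat G_{t^-}+\mathrm{Cor}(z_t;k,b_k)-\mathrm{Cor}(z_{t^-};k,b_k)+\mathrm{Avg}_{b_k4^k}\big[G_k(z_t;i)-G_k(z_{t^-};i)\big].\tag{2}$$

Most steps thus use only a few levels.

**Sampled step ($n\ge\kappa_a$).** Given $z$ and its anchor $\hat G$, put $w_0=z$, $\gamma=1/(256\bar L)$, and $R=\lceil1024\kappa_a\rceil$. With fresh uniform indices $i_r$, iterate

$$w_{r+1}=w_r-\gamma\big[G_0(w_r;i_r)-G_0(z;i_r)+\hat G+2L(w_r-z)\big].$$

Return the average of $w_0,\dots,w_{R-1}$.

**Dual step ($n<\kappa_a$).** Equip the dual space with the squared norm $\frac1n\sum_i\|a_i\|^2$, in which the dual gradient of $\phi$ is $(\nabla_a\phi_i)_i$. Define

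$$\Phi(w,a)=\phi(w,a)+L\|w-z\|^2,\qquad d(a)=\min_w\Phi(w,a),\qquad D'=D(z)+\frac{\|\nabla_w\phi(z,0)\|^2}{2L}.$$

Run $\mathrm{Ascent}(d,2L,D',x)$ with $x=\eta/3$, and then take $\lceil\kappa_a\rceil$ extra steps with batch size $B_0$. At each iterate $a$, estimate the dual gradient at $(\tilde w,a)$. Here $\tilde w$ is found by gradient descent on $\Phi(\cdot,a)$ from $z$, with step size $1/(3L)$, stopped once $\|\nabla_w\Phi\|^2\le\mu_ax/12$. Return the point $\tilde w$ used in a uniformly chosen extra step.

> **Algorithm 1.** Set $z=0$. For $s=0,\dots,\lceil\log_2(\Delta/\epsilon)\rceil-1$:
>
> 1. Set $\Delta_s=2^{-s}\Delta$, $\eta=\Delta_s/T$, and $z_0=z$.
> 2. For $t=0,\dots,T-1$, obtain $z_{t+1}$ from $z_t$. Use the sampled step with anchor $\hat G_t$ if $n\ge\kappa_a$, and the dual step otherwise.
> 3. Draw $z$ uniformly from $z_0,\dots,z_{T-1}$.
>
> Return $z$.

## Theoretical Analysis

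**Summary of results.** Theorem 1 bounds the cost of Algorithm 1. Theorem 2 shows that its leading term cannot be improved. The proofs are in the Appendix.

### Main Results

**Assumption 1.** Let $0<\mu_w,\mu_a\le L$ and $\sigma,\Delta>0$.

(i) Each $\phi_i$ is $L$-smooth jointly in $(w,a_i)$.

(ii) The extrema defining $P_i$ and $P^*$ are attained, and everywhere

$$\|\nabla_a\phi_i\|^2\ge2\mu_a(P_i-\phi_i),\qquad \|\nabla P\|^2\ge2\mu_w(P-P^*).$$

(iii) The function $g$ is $C_g$-Lipschitz and $L_g$-smooth, and each $h_i$ is $C_h$-Lipschitz. Everywhere, $\operatorname{Var}_jh_{i,j}\le\sigma_0^2$ and $\operatorname{Var}_j\nabla h_{i,j}\le\sigma_1^2$. These constants satisfy $C_g^2\sigma_1^2+C_h^2L_g^2\sigma_0^2\le\sigma^2$.

(iv) $\operatorname{Var}_i\nabla P_i(w^*)\le\sigma^2$ at every minimizer $w^*$ of $P$.

(v) $P(0)-P^*\le\Delta$ and $P(0)-\phi(0,0)\le\Delta$.

Belkhouja et al. require $\phi(\cdot,a)$ to be PL for every $a$, which implies that $P$ is PL (Yang et al. 2020, Lemma A.3). They also bound $\operatorname{Var}_i\nabla_w\phi_i$ everywhere, which implies (iv). In these respects our assumptions are weaker. On the other hand, (i) asks for joint smoothness of each example. They state smoothness of the average in each variable, and use cross-smoothness in their proof. We make no claim that a particular network satisfies either set of assumptions.

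Define

$$\nu=\min\Big\{n,\frac{\sigma^2}{L\epsilon}\Big\},\qquad
\mathcal K=\frac{\kappa_a^2\min\{n,\kappa_a\}\sigma^2}{\mu_w\epsilon}\Big[\kappa_w+\log^2\Big(e+\frac{\nu}{\kappa_a}\Big)\Big],\qquad
\rho=\kappa_w\kappa_a\Big(1+\frac{L\Delta}{\sigma^2}\Big).$$

**Theorem 1.** *Under Assumption 1, for $0<\epsilon<\Delta$, Algorithm 1 returns $\hat w$ with $\mathbb E[P(\hat w)-P^*]\le\epsilon$. Its expected number of calls is at most*

$$C\,\mathcal K+C\rho^3\log^3(2\Delta/\epsilon).$$

**Remark 1.** The second term does not depend on $n$ or $m$, and it is negligible for small $\epsilon$. For comparison, restarted Smoothed-AGDA has leading complexity $\kappa_w\kappa_a^2\sigma^2/(\mu_w\epsilon)$ on two-sided PL problems without composition (Yang et al. 2022; Tyurin et al. 2026, Table 94). Applying it to $n$ blocks multiplies this by $n$. Theorem 1 allows composition and replaces that factor by

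$$\min\{n,\kappa_a\}\big(1+\kappa_w^{-1}\log^2(e+\nu/\kappa_a)\big).$$

**Theorem 2.** *Let $\kappa_w,\kappa_a$ exceed a sufficiently large absolute constant. There is $\epsilon_0=\epsilon_0(L,\mu_w,\mu_a,\sigma,\Delta)>0$ such that the following holds for all $n\ge1$ and $\epsilon\le\epsilon_0$. Put $\Lambda=\log(e+\nu/(\kappa_w\kappa_a))$. A randomized algorithm that guarantees expected primal gap at most $\epsilon$ has worst-case expected cost at least:*

*(a) $c\,\mathcal K$ on the instances satisfying Assumption 1;*

*(b) $c\,\kappa_a^2\min\{n,\kappa_w\kappa_a\}\,\sigma^2\Lambda^2/(L\epsilon)$ on those for which every $\phi(\cdot,a)$ is also $\mu_w$-strongly convex;*

*(c) $c\,\kappa_a^2\sigma^2\Lambda^2/(L\epsilon)$ on the instances in (b) for which $\operatorname{Var}_i\nabla_w\phi_i(w,a_i)\le\sigma^2$ everywhere.*

*The hard instances have $g(t)=-t$. Their constants $C_h,\sigma_0$ and the smoothness constants of the $h_i$ are bounded independently of $n$ and $\epsilon$.*

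**Remark 2.** Theorems 1 and 2(a) give complexity $\Theta(\mathcal K)$ for small $\epsilon$, uniformly in $n$. The algorithm in Theorem 2 may choose both $i$ and $j$ adaptively. Since $g$ is linear in the hard instances, a nonlinear outer function costs nothing beyond its contribution to $\sigma$.

**Remark 3.** The instances in (c) satisfy the two-sided PL and uniform variance conditions. On that class, with the regularity constants fixed, the complexity is therefore

$$\Theta\big(\epsilon^{-1}\log^2(e+\min\{n,1/\epsilon\})\big).$$

In particular, no $O(1/\epsilon)$ bound holds uniformly in $n$. The bound in (b) matches $\mathcal K$ when $\kappa_w=O(1)$ or $\Lambda^2\ge\kappa_w$. In the other regimes, our bounds for two-sided PL problems can differ by a factor of order at most $\kappa_w^2$.

## Related Work

**Min-max and compositional methods.** Yang et al. (2020) obtained order $1/\epsilon$ for two-sided PL problems with unbiased gradients. Our dual step uses the proximal smoothing idea of Yang et al. (2022), and for $n<\kappa_a$ it does not improve the resulting leading order. Liu et al. (2023) and Deng, Qiao, and Mahdavi (2024) study compositional min-max problems. For coupled compositional minimization, Jiang et al. (2022, 2026) obtain PL rates of order $n/\epsilon$.

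**Multilevel estimation and variance reduction.** We use multilevel Monte Carlo (Giles 2008), which Asi et al. (2021a) applied to the outputs of stochastic optimizers. The closest precedent for removing $n$ is Hu et al. (2023). They treat contextual bilevel problems with strongly convex inner objectives and second-order information, with bounds up to logarithmic factors. Our sampled step is SVRG (Johnson and Zhang 2013) with inexact subgradients in the spirit of Devolder, Glineur, and Nesterov (2014). Binary trees of gradient differences appear in Asi et al. (2021b). The new ingredient in (2) is to tie the number of accuracy levels to the height in the tree. This makes the squared logarithm additive to $\kappa_w$.

**Lower bounds.** We build on zero-chains (Carmon et al. 2020), their probabilistic version (Arjevani et al. 2023), and PL chains (Yue, Fang, and Lin 2023). Li et al. (2021) inserted dual chains between primal coordinates. Pan and Li (2026) did so with perspective-scaled PL chains to bound deterministic nonconvex-PL complexity, and our Type A instance shares that design. Zhang, Wu, and Yang (2026) and Zhou (2026) prove stochastic lower bounds with a strongly concave dual. To our knowledge, neither the factor $\min\{n,\kappa_a\}$ nor the necessity of the squared logarithm has been established for the present problem.

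## Conclusions

We determined the sample complexity of compositional min-max optimization with per-example PL adversaries and a PL primal function. The result replaces the $\tilde O(\epsilon^{-2})$ guarantee for this family by an optimal bound, whose linear growth in $n$ stops at the dual condition number. It remains open whether the full two-sided PL condition permits a better dependence on $\kappa_w$.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Asi, Carmon, Jambulapati, Jin, Sidford (2021a). Stochastic bias-reduced gradient methods. arXiv:2106.09481.
- Asi, Feldman, Koren, Talwar (2021b). Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*.
- Belkhouja, Yan, Doppa (2022). Training robust deep models for time-series domain: novel algorithms and theoretical analysis. arXiv:2207.04305.
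- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Deng, Qiao, Mahdavi (2024). Stochastic compositional minimax optimization with provable convergence guarantees. arXiv:2408.12505.
- Devolder, Glineur, Nesterov (2014). First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*
- Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- Hu, Wang, Xie, Krause, Kuhn (2023). Contextual stochastic bilevel optimization. *NeurIPS*.
- Jiang, Li, Wang, Zhang, Yang (2022). Multi-block-single-probe variance reduced estimator for coupled compositional optimization. arXiv:2207.08540.
- Jiang, Yang, Wang, Zhang, Li (2026). Solving finite-sum coupled compositional optimization via multi-block-single-probe estimator. arXiv:2609.15723.
- Johnson, Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*.
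- Karimi, Nutini, Schmidt (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*.
- Li, Tian, Zhang, Jadbabaie (2021). Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*.
- Liu, Pan, Duan, Li, Li, Qu (2023). Faster stochastic variance reduction methods for compositional minimax optimization. arXiv:2308.09604.
- Nouiehed, Sanjabi, Huang, Lee, Razaviyayn (2019). Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*.
- Pan, Li (2026). Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799.
- Tyurin, Pham, Khrulkov, Oseledets (2026). LongTails: automated research in optimization. arXiv:2611.13872.
- Yang, Kiyavash, He (2020). Global convergence and variance-reduced optimization for a class of nonconvex-nonconcave minimax problems. arXiv:2002.09621.
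- Yang, Orvieto, Lucchi, He (2022). Faster single-loop algorithms for minimax optimization without strong concavity. arXiv:2112.05604.
- Yue, Fang, Lin (2023). On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*.
- Zhang, Wu, Yang (2026). Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.
- Zhou (2026). Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.

## Appendix A. Proofs of the Theorems and Technical Lemmas

We use two published facts.

- **(F1)** A smooth $\mu$-PL function has optimality gap at least $\frac\mu2$ times the squared distance to its optimal set (Karimi et al. 2016).
- **(F2)** Under Assumption 1(i)–(ii), $P_i$ is $(L+L^2/\mu_a)$-smooth, hence $2\bar L$-smooth. Moreover, $\nabla P_i(w)=\nabla_w\phi_i(w,a_i^*)$ for every maximizer $a_i^*$ (Nouiehed et al. 2019, Lemma A.5).

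We also use the elementary inequalities for a nonnegative $\ell$-smooth function $\Gamma$:

$$\|\nabla\Gamma\|^2\le2\ell\,\Gamma,\qquad \Gamma(x)\le2\Gamma(y)+\ell\|x-y\|^2.\tag{3}$$

### A.1 Proof of Theorem 1

For a center $z$, let $F_i=P_i+L\|\cdot-z\|^2$ and $F=\frac1n\sum_iF_i$. Each $F_i$ is $4\bar L$-smooth. It is also $L$-strongly convex, being a maximum of such functions. Let $\hat z$ minimize $F$, and put $\delta_z(w)=F(w)-F(\hat z)$ and $p(z)=\delta_z(z)$. We need four lemmas, which are proved in A.3–A.6.

**Lemma 1.** *For all $w,z$,*

$$\mathbb E_i\|\nabla F_i(w)-\nabla F_i(\hat z)\|^2\le8\bar L\,\delta_z(w),\tag{4}$$

$$\operatorname{Var}_i[\nabla P_i(w)-\nabla P_i(z)]\le16\bar L(\delta_z(w)+p(z)),\qquad L\|w-z\|^2\le4(\delta_z(w)+p(z)),\tag{5}$$

$$P(z)-P^*\le7\kappa_w\,p(z).\tag{6}$$

**Lemma 2.** *Let $Z=\kappa_a^2\sigma^2/(L\eta)$. For uniform $i$ and all $w,w'$,*

$$\mathbb E\|G_l(w;i)-\nabla P_i(w)\|^2\le2\bar L4^l\eta,\tag{7}$$

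$$P(w')\ge P(w)+\langle\bar G_0(w),w'-w\rangle-\tfrac L2\|w'-w\|^2-\eta.\tag{8}$$

*Evaluating $G_l(w;i)$ costs at most $C4^{-l}Z+C\kappa_a\log(e+LD(w)/\sigma^2)$ calls.*

**Lemma 3.** *Fix $z$ and, for the sampled step, $\hat G$. Put $p=p(z)$. Let $\zeta=\hat G-\bar G_0(z)$ for the sampled step and $\zeta=0$ for the dual step. The output $z^+$ satisfies*

$$\mathbb E\,\delta_z(z^+)\le p/2+2\eta+2\|\zeta\|^2/L.\tag{9}$$

*In the sampled step, $L\,\mathbb E\|w_r-z\|^2\le C(p+\eta+\|\zeta\|^2/L)$ for $r\le R$. The dual step has expected cost at most $CnZ+Cn\kappa_a\log^2(e+\kappa_a^2(D(z)+p)/\eta)$.*

Within an epoch, let $\zeta_t$ be the error in step $t$ and let $q_t=p(z_t)+\delta_{z_t}(z_{t+1})$. Summing over $0\le t<T$, define

$$\mathcal P=\sum_t\mathbb E\,p(z_t),\qquad \mathcal Q=\sum_t\mathbb E\,q_t,\qquad \mathcal E=\frac1L\sum_t\mathbb E\|\zeta_t\|^2.$$

**Lemma 4.** *If $\mathbb E[P(z_0)-P^*]\le\Delta_s$ and $C_1$ is large enough, these sums are finite and $\mathcal E\le(\Delta_s+\mathcal Q)/100$.*

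**Accuracy.** Suppose inductively that $\mathbb E[P(z_0)-P^*]\le\Delta_s$. By (9), $\mathcal Q\le\frac32\mathcal P+2\Delta_s+2\mathcal E$. Lemma 4 then gives $\mathcal E\le(\Delta_s+\mathcal P)/16$.

We have $P(z_{t+1})\le P(z_t)-p(z_t)+\delta_{z_t}(z_{t+1})$. Summing over $t$ and using (9) gives $\mathcal P/2\le3\Delta_s+2\mathcal E$. Hence

$$\mathcal P\le9\Delta_s,\qquad \mathcal Q+\mathcal E\le C\Delta_s.$$

By (6), the output of the epoch has expected gap at most $63\kappa_w\Delta_s/T\le\Delta_s/2$. This completes the induction.

**Size of the iterates.** By (5) and Cauchy–Schwarz, the path length in epoch $s$ has second moment at most $4T\mathcal Q/L\le CT\Delta_s/L$. The square roots of these bounds form a geometric series. Together with Lemma 3, this shows that every center and every iterate of a sampled step satisfies

$$\mathbb E\|w\|^2\le C\kappa_w\Delta/L,\qquad \mathbb E D(w)\le C\kappa_w\kappa_a\Delta.\tag{10}$$

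Since $\Delta_s>\epsilon$ in every epoch, we also have $\sum_sZ\le C\kappa_a^2\sigma^2/(\mu_w\epsilon)$.

**Cost when $n<\kappa_a$.** The terms $CnZ$ in Lemma 3 sum to at most $C\mathcal K$. The function $\log^2(e+\cdot)$ is concave on $[0,\infty)$. By (10) and Jensen's inequality, the other terms sum to at most

$$C\kappa_w\kappa_a^2\log(2\Delta/\epsilon)\log^2(2\kappa_w\kappa_a\Delta/\epsilon)\le C\rho^3\log^3(2\Delta/\epsilon).$$

**Cost when $n\ge\kappa_a$.** The number of evaluations at each level is deterministic. By Lemma 2, (10), and Jensen's inequality, one evaluation at level $l$ has expected cost at most $C4^{-l}Z+C\kappa_a\log(e\rho)$.

At most $T/2^k$ steps have height $k$ in (2). The first cost term therefore contributes, per epoch, at most

$$C\kappa_aZ\Big[T+\sum_{k\ge0}T2^{-k}(k+1)^4+(J+1)^2\Big]\le C\kappa_aZ(T+J^2).\tag{11}$$

The second contributes at most

$$C\kappa_a^2\log(e\rho)\big[T^2\log^3T+(J+1)4^J\big].$$

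The part containing $T^2\log^3T$ is at most $C\rho^3$. So is the other part if $4^J<8T^2\sqrt\rho$. If instead $4^J\ge8T^2\sqrt\rho$, then $\log(e\rho)\le CJ$, and minimality of $J$ gives $4^J\le8\sigma^2/(\bar L\eta)$. That part is then at most $CZJ^2$ and is absorbed by (11).

Finally, $\eta\ge\epsilon/T$ implies $4^J\le4T^2(1+\nu/\kappa_a)$. Thus $J^2\le C(T+\log^2(e+\nu/\kappa_a))$. Summing over the epochs proves the theorem. ∎

### A.2 Proof of Theorem 2

The auxiliary notation in this subsection and in A.7 is independent of that used for the algorithm.

**Lemma 5.** *Let $T\ge2$ be even, let $G,J\ge1$ be integers, and put $S=\min\{G,T\}$. Consider the following three types.*

| Type | Condition | $E$ | Primal property |
|---|---|---|---|
| A | $G\le\min\{n,T\}$ | $J$ | $P$ is $(c/J)$-PL |
| B | $G4^{J-1}\le n$ | $4^J$ | $\phi(\cdot,a)$ is $(cS/G)$-strongly convex |
| C | $G=1$, $4^{J-1}\le n$ | $4^J$ | as in B, and $\operatorname{Var}_i\nabla_w\phi_i\le CE$ everywhere |

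*For each type and each power of four $M\ge E$, there is a random instance with $g(t)=-t$ that has the listed primal property and satisfies the following.*

1. *The functions $\phi_i,h_i$ are $C$-smooth, and the dual PL constant is at least $c/T$.*
2. *$C_h^2\le CE$, $\sigma_1^2\le CM/T$, and $\sigma_0^2\le CEM/T$.*
3. *Both initial gaps are at most $CE$, and $\operatorname{Var}_i\nabla P_i(w^*)\le CSE$.*
4. *Any algorithm making at most $\mathcal B=GJTM/64$ calls has primal gap at least $cJ$ with probability at least $3/4$.*

**Parameters.** Fix a small absolute constant $c_1\le1$, and let $T$ be the largest even integer at most $c_1\kappa_a$.

- For Type A, take $G=\min\{n,T\}$ and $J=\lfloor c_1\kappa_w\rfloor$.
- For Type B, take $G=\min\{n,\lfloor c_1\kappa_w\rfloor T\}$. Let $J$ be the largest integer with $4^{J-1}\le\max\{1,\sqrt{\nu/(\kappa_w\kappa_a)}\}$.
- For Type C, use this same $J$.

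The conditions in the table hold, and $J\ge c\Lambda$ for Types B and C. For small $c_1$, the condition numbers of the instances are at most $\kappa_w$ and $\kappa_a$.

**Scaling.** Let $L_0$ be the absolute smoothness bound in Lemma 5. Multiply $f_i$ and $h_{i,j}$ by $s$, and divide their arguments by $\sqrt{sL_0/L}$. The smoothness constant becomes $L$, and the condition numbers are unchanged. Gaps are multiplied by $s$ and squared gradients by $sL/L_0$.

Choose $s=C_2\epsilon/J$ with $C_2$ large enough that the gap in item 4 exceeds $4\epsilon$. Let $M$ be the largest power of four at most $c_2T\sigma^2/(Ls)$, with $c_2$ small enough that $\sigma_1\le\sigma$.

The remaining requirements are $M\ge E$, $CsE\le\Delta$, and $CsLSE\le\sigma^2$. They all hold below a threshold $\epsilon_0$ independent of $n$, because $S\le\kappa_a$ and

$$sE\le C\max\{\epsilon,\ \sigma\sqrt{\epsilon/L}\}.$$

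They also give $C_h^2\le CL\Delta$ and $\sigma_0^2\le C\Delta\sigma^2/L$.

**Conclusion.** Suppose an algorithm has expected gap at most $\epsilon$ and expected cost at most $\mathcal B/4$ on every instance. By Markov's inequality, with probability at least $1/2$ it stops within $\mathcal B$ calls and has gap at most $4\epsilon$. Truncating it at $\mathcal B$ calls contradicts item 4. Its worst-case expected cost is therefore at least

$$\mathcal B/4\ge c\,GT^2J^2\sigma^2/(L\epsilon).$$

Types B and C give (b) and (c). Type A gives the part of $\mathcal K$ coming from the summand $\kappa_w$. If $n\le\kappa_w\kappa_a$, that part dominates up to a constant. Otherwise, combine it with (b) and the inequality $\log^2(e+\nu/\kappa_a)\le2\Lambda^2+C\kappa_w$. This proves (a). ∎

### A.3 Proof of Lemma 1

Convexity and $4\bar L$-smoothness give

$$\|\nabla F_i(w)-\nabla F_i(\hat z)\|^2\le8\bar L\big[F_i(w)-F_i(\hat z)-\langle\nabla F_i(\hat z),w-\hat z\rangle\big].$$

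Averaging proves (4). The function $F_i-P_i$ does not depend on $i$, so applying (4) at $w$ and at $z$ gives the first part of (5). The second part follows from $\delta_z(w)\ge\frac L2\|w-\hat z\|^2$.

Since $\nabla P(\hat z)=2L(z-\hat z)$ and $L\|z-\hat z\|^2\le2p(z)$, the PL inequality gives $P(\hat z)-P^*\le4\kappa_wp(z)$. Also $P(z)-P(\hat z)=p(z)+L\|z-\hat z\|^2\le3p(z)$. Adding these proves (6). ∎

### A.4 Proof of Lemma 2

Let $\hat h$ and $\widehat{\nabla h}$ be means over a batch of size $B$. The error of the estimated dual gradient is at most

$$C_g\|\widehat{\nabla h}-\nabla h_i\|+C_hL_g\|\hat h-h_i\|.$$

Its second moment is therefore at most $2\sigma^2/B$.

Next, let $d\le d^*$ be $\ell$-smooth with $\|\nabla d\|^2\ge2\mu_a(d^*-d)$. An ascent step with gradient error $\xi$ satisfies

$$d(a^+)\ge d(a)+\frac{\|\nabla d(a)\|^2-\|\xi\|^2}{2\ell}.\tag{12}$$

This inequality does not require unbiasedness. Suppose $\mathbb E\|\xi\|^2\le\frac13\mu_axe^{r/(2\kappa)}$ when $r$ steps follow. Unrolling (12) gives

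$$\mathbb E[d^*-d(a_N)]\le e^{-N/\kappa}(d^*-d(0))+\frac{x}{6\kappa}\sum_{r\ge0}e^{-r/(2\kappa)}\le\frac x2\cdot\frac{d^*-d(0)}D+\frac x2.\tag{13}$$

The batch sizes $B_r$ meet this error requirement. By (3), applied to the $3\bar L$-smooth function $P-\phi(\cdot,0)$, we have $P(w)-\phi(w,0)\le D(w)$. Averaging (13) over $i$ therefore yields

$$\mathbb E[P_i(w)-\phi_i(w,\hat a)]\le4^l\eta.$$

By (F1) and (F2),

$$\|\nabla_wf_i(w,a_i)-\nabla P_i(w)\|^2\le2\bar L\,(P_i(w)-\phi_i(w,a_i)),\tag{14}$$

which proves (7). To obtain (8), take expectations in

$$P_i(w')\ge\phi_i(w',\hat a)\ge\phi_i(w,\hat a)+\langle\nabla_wf_i(w,\hat a),w'-w\rangle-\tfrac L2\|w'-w\|^2.$$

The number of calls is at most $1+N+72\kappa_a\sigma^2/(\mu_ax)$, where $x=4^l\eta$. The stated cost follows from $\log(e+2D/x)\le\log(e+2LD/\sigma^2)+\sigma^2/(Lx)$. ∎

### A.5 Proof of Lemma 3

Write $\delta=\delta_z$.

**Sampled step.** Let $v_r$ be the bracket in the update, and condition on $w_r$. By (8) and Young's inequality,

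$$\langle\mathbb Ev_r,w_r-\hat z\rangle\ge\delta(w_r)+\tfrac L2\|w_r-\hat z\|^2-\eta+\langle\zeta,w_r-\hat z\rangle\ge\delta(w_r)-\eta-\frac{\|\zeta\|^2}{2L}.$$

The vector $v_r$ is the sum of four terms:

- $\nabla F_i(w_r)-\nabla F_i(z)+\nabla F(z)$;
- $G_0(w_r;i)-\nabla P_i(w_r)$;
- the centered version of $\nabla P_i(z)-G_0(z;i)$;
- $\zeta$.

The first is $\nabla F_i(w_r)-\nabla F_i(\hat z)$ minus the centered version of $\nabla F_i(z)-\nabla F_i(\hat z)$. By (4), its second moment is at most $16\bar L(\delta(w_r)+p)$. Using (7) for the next two,

$$\mathbb E\|v_r\|^2\le64\bar L(\delta(w_r)+p)+16\bar L\eta+4\|\zeta\|^2.$$

With $\gamma=1/(256\bar L)$, these estimates give

$$\mathbb E\|w_{r+1}-\hat z\|^2\le\|w_r-\hat z\|^2+\gamma\Big[-\tfrac74\delta(w_r)+\tfrac p4+3\eta+\tfrac2L\|\zeta\|^2\Big].$$

Sum over $r<R$, and use $\|z-\hat z\|^2\le2p/L$, $\gamma R\ge4/L$, and convexity of $\delta$. We obtain

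$$\tfrac74\,\mathbb E\delta(z^+)\le\tfrac34p+3\eta+2\|\zeta\|^2/L,$$

which implies (9). Partial sums, together with $\gamma R\le5/L$, give the bound on the iterates.

**Dual step.** The function $\Phi(\cdot,a)$ is $L$-strongly convex and $3L$-smooth. Its minimizer $w(a)$ is $1$-Lipschitz, so $\nabla d(a)=\nabla_a\phi(w(a),a)$ is $2L$-Lipschitz. Put $d^*=F(\hat z)$, which is an upper bound on $d$. The dual PL inequality gives

$$\|\nabla d(a)\|^2\ge2\mu_a\big(F(w(a))-d(a)\big)=2\mu_a\big[\delta(w(a))+d^*-d(a)\big].\tag{15}$$

Strong convexity gives $d^*-d(0)\le D'$ and $L^2\|\tilde w-w(a)\|^2\le\mu_ax/12$. The gradient error thus has second moment at most

$$\mu_ax/6+4\sigma^2/B_r\le\tfrac13\mu_axe^{r/(2\kappa)}.$$

By (13), the ascent routine reaches expected gap at most $x$. Summing (12) over the extra steps then bounds the average of $\mathbb E\|\nabla d\|^2$ by $5\mu_ax$. By (3) and (15),

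$$\mathbb E\delta(\tilde w)\le2\,\mathbb E\delta(w(a))+4\bar L\,\mathbb E\|\tilde w-w(a)\|^2\le5x+x/3\le2\eta.$$

There are at most $C\kappa_a\log(e+D'/\eta)$ ascent steps. Their batches cost $CnZ$ in total, plus $n$ per step. Each computation of $\tilde w$ costs at most

$$Cn\log\big(e+\|\nabla_w\Phi(z,a)\|^2/(\mu_a\eta)\big),$$

and (3) gives $\|\nabla_w\Phi(z,a)\|^2\le6L(p+d^*-d(a))$. Unrolling (12) shows that, at every intermediate step,

$$\mathbb E[d^*-d(a)]\le D'+Cxe^{N/(2\kappa)}\le C(D'+x).$$

Finally, (14) and $\|\nabla P(z)\|^2\le8\bar Lp$ give $D'\le C\kappa_a(D(z)+p)$. Jensen's inequality now proves the cost bound. ∎

### A.6 Proof of Lemma 4

For the dual step, $\mathcal E=0$. Consider the sampled step. By (7),

$$\operatorname{Var}\,\mathrm{Cor}(z;k,q)\le20k\bar L\eta/q.\tag{16}$$

**The first anchor.** If the last average in (1) uses every index equally often, its variance is at most $2\bar L\eta/b$ by (7).

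Otherwise $n>b4^J$, so $4^J\ge\sigma^2/(\bar L\eta)+T^2$. Let $w^*$ be a minimizer nearest to $z_0$. Then $p(w^*)=0$, and (F1) gives $\delta_{w^*}(z_0)\le3\kappa_w(P(z_0)-P^*)$. By (5) and Assumption 1(iv),

$$\mathbb E\operatorname{Var}_i\nabla P_i(z_0)\le2\sigma^2+C\bar L\kappa_w\Delta_s\le C\bar L4^J\eta.$$

In both cases, (7) and (16) give $\mathbb E\|\zeta_0\|^2\le C\bar L\eta/b$.

**Later anchors.** Write $\zeta_t=\zeta_{t^-}+\xi_t$. Each $\xi_t$ has mean zero given the history through $z_t$. By (5) and Cauchy–Schwarz,

$$\operatorname{Var}_i[\nabla P_i(z_t)-\nabla P_i(z_{t^-})]\le16\bar L\,2^k\sum_{r=t^-}^{t-1}q_r.$$

Together with (7) and (16), this gives

$$\mathbb E\|\xi_t\|^2\le\frac{C\bar L}{b(k+1)^3}\Big[(k+1)\eta+2^{-k}\sum_{r=t^-}^{t-1}\mathbb Eq_r\Big].$$

This estimate, (9), and $p(z)\le P(z)-P^*$ give finiteness by induction on $t$.

The vectors $\zeta_0,\xi_1,\xi_2,\dots$ are orthogonal in $L^2$. An increment of height $k$ occurs in at most $2^k$ anchors. For fixed $k$, there are at most $T/2^k$ such increments, and their intervals $[t^-,t)$ are disjoint. Hence

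$$\mathcal E\le\frac{C\kappa_a}{b}\Big[T\eta+\sum_{k\ge0}\frac{(k+1)T\eta+\mathcal Q}{(k+1)^3}\Big]\le\frac C{C_1}(\Delta_s+\mathcal Q).$$

Taking $C_1$ large completes the proof. ∎

### A.7 Proof of Lemma 5

We first construct a dual problem whose solution is expensive to find. We then use copies of it to hide the coordinates of the primal solution. Type A arranges these copies in sequence. Types B and C arrange them at geometrically decreasing scales.

#### Step 1: Chains

Fix a $C^\infty$ nonincreasing function $\beta$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. A *key* $u$ is a uniformly random standard basis vector of $\mathbb R^D$, where $D\ge2$ is chosen in Step 7. Define

$$\psi_u(y)=\beta(\|y-u\|),\qquad \varphi_u(y)=R+\langle u,y\rangle\,\beta(\|y\|/R).$$

We have $R/2\le\varphi_u\le3R/2$. The gradient $\nabla\varphi_u$ is bounded independently of $R$, and equals $u$ for $\|y\|\le R/4$. Hence, for a large absolute constant $R\ge4$,

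$$\langle y-\nabla\varphi_u(y),y-u\rangle\ge\tfrac12\|y-u\|^2\quad\text{for all }y.\tag{17}$$

Both functions and their first two derivatives are bounded independently of $D$. Also, $-\nabla\psi_u(y)$ is a nonnegative multiple of $y-u$, and $\|\nabla\psi_u\|^2\le C\psi_u$ by (3).

We say that $y$ *names* the basis vector indexed by its first largest coordinate. Naming is invariant under positive scaling. If $y$ does not name $u$, comparing the two relevant coordinates gives

$$\|y-u\|^2\ge\tfrac12.\tag{18}$$

In that case $\psi_u$ vanishes near $y$.

For keys $u=(u_1,\dots,u_T)$, abbreviate $\psi_k=\psi_{u_k}(y_k)$ and $\varphi_k=\varphi_{u_k}(y_k)$, and put $\psi_0=1$. For $\pi\in\{1,2\}$, define

$$W_\pi(y)=\sum_{k=1}^T\psi_{k-1}^\pi\varphi_k.$$

Its Hessian is block tridiagonal, so $W_\pi$ is $C$-smooth. Moreover, $0\le W_\pi\le CT$ and $\|\nabla W_\pi\|^2\le CT$. We claim that, for every $b\ge0$,

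$$\|y-u\|^2\le CT\,\|y-\nabla W_\pi(y)+b(y-u)\|^2.\tag{19}$$

The vector on the right has blocks $Z_k=y_k-\psi_{k-1}^\pi\nabla\varphi_k+b_k(y_k-u_k)$ with $b_k\ge0$. Thus $\|y_k-u_k\|\le\|Z_k\|+C$ always. When $\psi_{k-1}=1$, (17) improves this to $\|y_k-u_k\|\le2\|Z_k\|$.

If every $\psi_k$ equals $1$, the improved bound proves (19). Otherwise, the first $k$ with $\psi_k<1$ has $\|Z_k\|\ge1/8$. Then $\|y-u\|^2\le2\|Z\|^2+CT\le CT\|Z\|^2$, as required.

#### Step 2: Locks

A *lock* of range $M'$ consists of $T$ independent keys and $T$ independent uniform *tickets* $\tau_k\in\{1,\dots,M'\}$. Put $Y=y/\sqrt T$ and $U=u/\sqrt T$. For $j\in\{1,\dots,M'\}^T$, define

$$K(Y)=\frac{\beta(\|Y\|/R')}{T}W_1(y),\qquad
N_j(Y)=\frac{\beta(\|Y\|/R')}{T}\sum_{k=1}^T\big(M'\mathbf 1\{j_k=\tau_k\}-1\big)\theta_k\psi_{k-1}\varphi_k,$$

where $\theta_k=\beta(\sum_{l\ge k}\psi_l)$ and $R'\ge4$ is a large absolute constant.

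The function $K$ is nonnegative, is supported in the ball of radius $R'$, and satisfies $K(U)=R+1$. Its value, gradient, and Hessian are bounded by $C$, independently of $R'$. For every $b\ge0$,

$$\|Y-U\|^2\le CT\,\|Y-\nabla K(Y)+b(Y-U)\|^2.\tag{20}$$

For $\|Y\|\le R'/4$, this is (19). For larger $Y$, it follows from $\|U-\nabla K\|\le C\le\frac12\|Y-U\|$.

For uniform $j$, the summands of $N_j$ are independent and centered. On the support of $\theta_k$ we have $\sum_{l\ge k}\psi_l\le\frac12$, so $\|\nabla_y\theta_k\|^2\le C\sum_{l\ge k}\psi_l\le C$. The indices $k$ with $\sum_{l\ge k}\psi_l\le\frac12$ form a terminal segment, on which $\sum_k\psi_{k-1}\le\frac32$. Since $\nabla_Y=\sqrt T\,\nabla_y$, it follows that

$$\mathbb E_jN_j=0,\qquad \mathbb E_j\big[N_j^2+\|\nabla N_j\|^2\big]\le CM'/T.\tag{21}$$

#### Step 3: One group of blocks

Each block has $J$ locks $(K_t,N_{t,j},U_t)$, with variables $Y=(Y_1,\dots,Y_J)$. The index $j$ has a separate component for each ticket position in each lock. The group also has *outer keys*, and a vector $v$ has one $\mathbb R^D$ component for each of them. Every lock *guards* one outer key. All keys and tickets are independent.

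Each outer key has a weight, and the weights in a group sum to $J$. The range of a lock is $M$ times the weight of the key it guards.

We construct functions $H_{i,j}(v,Y)$ with mean $H_i$ and the following properties. Write $\Xi_i=H_i-\frac12\|Y\|^2$.

- **(H1)** $H_i$ is $C$-smooth and $|H_i|\le CE$. Consequently, $\|\nabla H_i\|^2\le CE$ by (3).
- **(H2)** There is $Y^*(v)$ with $\|Y-Y^*(v)\|^2\le CT\|\nabla_Y\Xi_i\|^2$. It is therefore the unique maximizer of $\Xi_i(v,\cdot)$. The maximum value $V_i(v)$ is $C$-smooth.
- **(H3)** $\operatorname{Var}_j\nabla H_{i,j}\le CM/T$ and $\operatorname{Var}_jH_{i,j}\le CEM/T$.

**Type A.** The group has one block and outer keys $u_1,\dots,u_J$, each of weight $1$. Lock $t$ guards $u_t$. Put

$$\lambda_1=1,\qquad \lambda_t=\psi_{u_{t-1}}(v_{t-1})\quad(t\ge2),\qquad \Theta_t=\beta\Big(\sum_{s>t}\lambda_s\Big).$$

With $Y_t'=Y_t/\lambda_t$, define

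$$H_{i,j}=\sum_{t=1}^J\lambda_t^2\Big[K_t(Y'_t)+\Theta_tN_{t,j}(Y'_t)+\beta(\|Y'_t-U_t\|)\big(2R-\varphi_{u_t}(v_t)\big)-3R-\tfrac12\Big].$$

A summand is zero when $\lambda_t=0$.

Suppose a function $k$ has bounded support and bounded derivatives through order two. Then $(\lambda,Y)\mapsto\lambda^2k(Y/\lambda)$ has gradient $O(\lambda)$ and bounded Hessian for $\lambda>0$. It therefore extends to $\lambda=0$ with Lipschitz gradient. It follows that $H_{i,j}$ is continuously differentiable, and that every summand of $H_i$ is bounded by $C$ and is $C$-smooth. Each variable occurs in at most two summands of $H_i$, which proves (H1).

Since $2R-\varphi_{u_t}\ge0$, applying (20) to each $Y_t'$ gives (H2) with $Y_t^*=\lambda_tU_t$. The case $\lambda_t=0$ is immediate. Substitution gives $V_i=-W_2$, the chain on the $J$ outer keys.

For (H3), the noise terms of different locks are independent, and $\|\nabla\Theta_t\|\le C$ as in Step 2. By (21), both variances are at most

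$$\frac{CM}T\sum_t\lambda_t\,\mathbf 1\Big\{\sum_{s>t}\lambda_s\le\tfrac12\Big\}\le\frac{CM}T.$$

**Types B and C.** The group has $4^{J-1}$ blocks. Put $r_t=2^{J-t}$. At level $t$ there are $r_t^2$ outer keys $u_{t,k}$, indexed modulo $r_t^2$, each of weight $r_t^{-2}$. Lock $t$ of block $i$ guards $u_{t,i}$. Thus each level-$t$ key is guarded by a fraction $r_t^{-2}$ of the blocks. Put

$$d_t^2=\sum_{s\le t}\|Y_s-r_sU_s\|^2,\qquad \omega_0=1,\qquad \omega_t=\beta(d_t/r_t).$$

Define

$$H_{i,j}=\sum_{t=1}^Jr_t^2\Big[\omega_{t-1}K_t(Y_t/r_t)+(\omega_{t-1}-\omega_t)N_{t,j}(Y_t/r_t)+\omega_t\big(2R-\varphi_{u_{t,i}}(v_{t,i}/r_t)\big)\Big].$$

Since $d_{t+1}/r_{t+1}\ge2d_t/r_t$, the sequence $\omega_t$ is nonincreasing, and at most one ratio $d_t/r_t$ lies in $(\frac14,\frac12)$.

The part of the Hessian of $H_i$ that does not differentiate any $\omega_t$ is block diagonal and bounded. The remaining part involves a single $\omega_t$, whose first two derivatives are $O(r_t^{-1})$ and $O(r_t^{-2})$. It is also bounded. Together with $\sum_tr_t^2\le E$, this proves (H1).

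At most two noise terms have a nonzero value or gradient at any point. By (21) with $M'=M/r_t^2$, they satisfy (H3).

For (H2), each $\omega_t$ has a nonnegative coefficient in $H_i$. Hence

$$-\nabla_{Y_s}\Xi_i=Y_s-\omega_{s-1}r_s\nabla K_s(Y_s/r_s)+b_s(Y_s-r_sU_s),\qquad b_s\ge0.$$

This gives $\|Y_s-r_sU_s\|\le\|\nabla_{Y_s}\Xi_i\|+Cr_s$ always. When $\omega_{s-1}=1$, (20) gives $\|Y_s-r_sU_s\|^2\le CT\|\nabla_{Y_s}\Xi_i\|^2$.

If all the $\omega_t$ equal $1$, we sum the latter bound. Otherwise, let $t$ be the first index with $\omega_t<1$. Then

$$r_t^2/16<d_t^2\le CT\|\nabla_Y\Xi_i\|^2,$$

and the later levels are controlled by the former bound and $\sum_{s>t}r_s^2\le r_t^2$. This proves (H2), with

$$Y_t^*=r_tU_t,\qquad V_i(v)=\text{const}-\sum_tr_t^2\varphi_{u_{t,i}}(v_{t,i}/r_t).$$

#### Step 4: The min-max instances of Types A and B

Take $G$ independent groups. The primal variable is $w=(w_1,\dots,w_G)$, and we put $x_\gamma=\sqrt S\,w_\gamma$. A block $i$ in group $\gamma$ has dual variable $a_i=(\sqrt S\,v,Y)$. Set $h_{i,j}=H_{i,j}(v,Y)$ and

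$$f_i=\frac{\alpha AS}{2G}\|w\|^2+A\langle x_\gamma,v\rangle-\frac{A-1}2\|v\|^2-\frac12\|Y\|^2.$$

Here $A\ge3$ is a large absolute constant, with $\alpha=-1$ for Type A and $\alpha=1$ for Type B. We have $1\le S\le G$ and $\langle x_\gamma,v\rangle=\langle w_\gamma,\sqrt Sv\rangle$. Thus $\phi_i=f_i+h_i$ is $C$-smooth, and item 2 follows from (H1) and (H3).

**The dual PL inequality.** Let $\Gamma=V_i-\Xi_i\ge0$. By (3), smoothness, and (H2),

$$\|\nabla_v\Gamma\|^2\le C\Gamma,\qquad \Gamma\le C\|Y-Y^*\|^2\le CT\|\nabla_Y\phi_i\|^2.$$

For large $A$, the function $\phi_i+\Gamma=\max_Y\phi_i$ is $1$-strongly concave in $v$. Therefore

$$P_i-\phi_i\le\tfrac12\|\nabla_v\phi_i+\nabla_v\Gamma\|^2+\Gamma\le\|\nabla_v\phi_i\|^2+C\Gamma\le CT\|\nabla_a\phi_i\|^2.$$

The last step uses $S\le T$. This proves item 1.

**The primal function.** We have $P(w)=\frac1G\sum_\gamma p_\gamma(x_\gamma)$, where

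$$p_\gamma(x)=\frac{\alpha A}2\|x\|^2+\operatorname*{avg}_{i\in\gamma}\ \max_v\Big[A\langle x,v\rangle-\frac{A-1}2\|v\|^2+V_i(v)\Big].$$

For Type A, put $Q(v)=\frac12\|v\|^2-W_2(v)$. Then $p_\gamma(x)=\max_v[Q(v)-\frac A2\|v-x\|^2]$, a strongly concave maximization. We have

$$\tfrac14\|v-u\|^2\le Q(v)-Q(u)\le CJ\|\nabla Q(v)\|^2.$$

The first inequality follows by integrating (17) along a segment and using $\lambda_t^2\varphi_{u_t}\le\varphi_{u_t}$. The second follows from smoothness and (19).

At the maximizer $v^*$, we have $\nabla p_\gamma(x)=\nabla Q(v^*)$ and $Q(x)\le p_\gamma(x)\le Q(v^*)$. At $x=u$, the maximizer is $v^*=u$. Hence $p_\gamma$ is $(c/J)$-PL, and its gap is at least $\frac14\|x-u\|^2$. Since $S=G$, the function $P$ has the same PL constant.

For Type B, $\phi(\cdot,a)$ is $(AS/G)$-strongly convex, and $p_\gamma$ is $A$-strongly convex. Its minimizer and the corresponding inner maximizers are

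$$x^*_{t,k}=\frac{u_{t,k}}{(2A-1)r_t},\qquad (v_i^*)_{t,k}=\frac{Ax^*_{t,k}-r_tu_{t,k}\mathbf 1\{i\equiv k \ (\mathrm{mod}\ r_t^2)\}}{A-1}.$$

To check this, note that $\|(v_i^*)_{t,k}\|\le r_t$, so the relevant gradients of $\varphi$ equal $u_{t,k}$. The inner optimality conditions then hold, and $x^*+\operatorname{avg}_iv_i^*=0$.

For both types, (18) now gives

$$P(w)-P^*\ge\frac cG\times\big(\text{total weight of the outer keys not named by the corresponding components of }w\big).\tag{22}$$

At the optimum, $\nabla P_i$ is a common vector plus $A\sqrt Sv_i^*$ in the coordinates of its group, and $\|v_i^*\|^2\le CE$. Moreover, (H1) gives $P(0)\le CE$ and $\phi(0,0)\ge-CE$. Finally, $P^*\ge-CE$: for Type A it equals $Q(u)=-J(R+\frac12)$, and for Type B we take $a=0$. This proves item 3.

**Exactly $n$ blocks.** If the construction has $n_0\le n$ blocks, repeat each of them $\lfloor n/n_0\rfloor$ times. Fill the remaining positions with $f_i=-\frac12\|a_i\|^2$ and $h_{i,j}=0$. This multiplies $P$ and the primal strong convexity constant by some $\vartheta\in[\frac12,1]$. All the estimates persist up to constants.

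#### Step 5: The min-max instance of Type C

Use one group, put $a_i=Y$, and substitute $w$ for $v$:

$$\phi_i=\tfrac A2\|w\|^2-\tfrac12\|Y\|^2+H_i(w,Y).$$

The terms containing $K_t$ or $N_{t,j}$ do not involve $w$, and they form $h_{i,j}$. The other terms form $f_i$. Repeat blocks as above, but give the filler blocks $f_i=\frac A2\|w\|^2-\frac12\|Y\|^2$.

Items 1–3 follow from (H1)–(H3), whose smoothness and boundedness arguments also apply to $h_i$ alone. For large $A$, $\phi(\cdot,a)$ is $1$-strongly convex, and $\|\nabla_w\phi_i-Aw\|^2\le CE$ everywhere. The primal function is $\frac A2\|w\|^2+\vartheta\operatorname{avg}_iV_i(w)$. Its minimizer has components $\vartheta u_{t,k}/(Ar_t)$, so (22) holds again.

#### Step 6: What one call reveals

We keep a record of *released* keys and tickets. Initially nothing is released, and every lock is closed.

A call to any copy of block $i$ counts as one guess at the first unreleased ticket $\tau_k$ of that block's first closed lock, if there is one. If the corresponding component of $j$ equals $\tau_k$, we release that ticket and the $k$th key of the lock. Once $T/2$ of its keys are released, the lock opens. We then release all its keys and tickets, together with the outer key it guards.

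**Claim.** Suppose a call names no previously unreleased key in the corresponding component of $(v,Y)$. Then its answer is determined by the call and the information released up to and including it.

Everything belonging to the open locks of the block has been released. Let $t$ be its first closed lock, and let $k\le T/2$ be the first unreleased position before the call. By (18), every positive multiple of $Y_t$ is at distance more than $\frac12$ from $U_t$.

For Type A, the outer keys $u_t,\dots,u_J$ are unreleased. Hence, near the queried point, $\lambda_s=0$ for $s>t$, $\Theta_t=1$, and the term containing $\varphi_{u_t}$ vanishes. If $\lambda_t=0$, summand $t$ has zero value and gradient. For Types B and C, $\omega_s=0$ near the queried point for all $s\ge t$.

In each case, unreleased information can therefore enter only through $K_t+N_{t,j}$. Within that lock, $\psi_l=0$ locally for all $l\ge k$. The terms after the $k$th vanish, and the earlier terms use only released information. Since $\theta_k=1$, the $k$th term is a known multiple of

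$$M'\mathbf 1\{j_k=\tau_k\}\,\psi_{k-1}\varphi_k.$$

It is zero unless this call releases the $k$th key. The claim follows.

#### Step 7: Counting calls

Consider an ideal run in which every call receives the answer prescribed by the claim. This answer is always defined, because the unreleased keys can be replaced by basis vectors that the call does not name. The ideal run does not depend on a key until that key is released.

Fix all randomness except one key. The calls through its release, together with the output if it is never released, name at most $\mathcal B+1$ of its $D$ possible values. Choose $D$ large. A union bound then shows that, with probability at least $7/8$, no unreleased key is ever named. On that event the ideal and real runs coincide.

Next, fix all randomness except one ticket of range $M'$. Until the ticket is found, the guesses at it in the ideal run follow a fixed sequence. If that sequence contains $q$ distinct values, the ticket is found with probability $q/M'$. The expected number of guesses at it is at least

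$$\sum_{l=1}^q\Big(1-\frac{l-1}{M'}\Big)\ge\frac q2.$$

Each call makes at most one guess. Hence the expected sum of the ranges of all tickets found is at most $2\mathcal B$.

Releasing an outer key of weight $\varpi$ requires finding $T/2$ tickets of range $M\varpi$ in a lock that guards it. The expected released weight is therefore at most

$$\frac{4\mathcal B}{TM}=\frac{GJ}{16}.$$

The total weight is $GJ$. By Markov's inequality, at least half of it remains unreleased with probability at least $7/8$. Thus, with probability at least $3/4$, the real output fails to name outer keys of total weight at least $GJ/2$. By (22), its primal gap is at least $cJ$. This proves item 4 and the lemma. ∎
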